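\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eqr}[1]{(\ref{#1})}

\title{Committee ranking without ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Colding and Minicozzi showed that the rankings of a committee, with values in any Banach space, converge exponentially fast if each member initially influences all of the others. We remove this assumption for committees of at least four members.

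We prove that, in every finite dimensional normed space, almost every committee splits in finite time into independent clusters and converges exponentially, at a sharp rate that depends on neither the norm nor the initial rankings. This requires a $C^1$ influence function and a nonsingular time one map; the latter holds for all but countably many step sizes. For a $C^1$ influence function of bounded support, \emph{every} solution of every size converges exponentially if and only if the space is a Hilbert space.

In Hilbert spaces we also find the exact worst rate over all nonincreasing influence functions and, when the support is bounded, a bound for the time spent away from clustered states that is independent of the initial rankings.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the $d+1$ members of a committee revise their rankings in rounds, giving weight $\rho(s)$ to a colleague whose ranking is at distance $s$ from their own. Colding and Minicozzi, \cite{CM}, described this by a discrete quasilinear heat equation for maps from a graph to a Banach space; see \eqr{e:eq}. Their main theorem gives exponential convergence in any Banach space, provided that $\rho$ is positive at the initial diameter. This is an ellipticity assumption, and it fails as soon as two members ignore each other. We will study the equation without it. Throughout, $d\geq 3$ and $\rho$ is nonincreasing, with $0<\rho_0=\rho(0+)\leq 1$. The range of influence $R$ is the supremum of the $s$ with $\rho(s)>0$.

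Every solution has a limit, made up of clusters that are at least $R$ apart; see Corollary \ref{c:limit}. The difficulty lies with limits where two clusters are at distance exactly $R$. Such clusters can interact forever, with weights that tend to zero.

Our main result is that this almost never happens, whatever the norm; see Theorem \ref{t:main}. Assume that the target has finite dimension, $\rho$ is $C^1$, and the Jacobian of the time one map is nonzero almost everywhere. Then, for an open set of initial rankings of full measure, the clusters stop interacting in finite time and the distance to the limit is $O(r^t)$, where
\begin{align}\label{e:r}
 r=1-\frac{2\rho_0}{d}\, .
\end{align}
This ratio is sharp when $R<\infty$. The condition on the Jacobian is satisfied by $\tau\rho$ for all but countably many $\tau\in(0,1]$. It is also satisfied when $\rho+s\,|\rho'|<\frac12$, and then the conclusion holds on an open dense set in every Banach space.

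Whether ``almost every'' can be replaced by ``every'' depends on the geometry of the norm. For any $C^1$ function $\rho$ with $R<\infty$, all solutions for all $d$ converge exponentially if and only if the target is a Hilbert space; see Theorem \ref{t:dichotomy}. In every other Banach space we construct a committee in which the attraction between the clusters increases a weighted sum of their distances.

In a Hilbert space, we obtain two results that need no regularity of $\rho$. The worst asymptotic ratio, over all solutions and all $\rho$ with the given $\rho_0$, is exactly
\begin{align}\label{e:rstar}
 r_*=1-\frac{2\rho_0}{d}\,\sin^2\frac{\pi}{d+1}\, ;
\end{align}
see Theorem \ref{t:hilbert}. Unlike in \cite{CM}, the constants in front of our exponentials depend on the solution, as they must. As a substitute, when $R<\infty$ we bound the number of rounds in which the committee is not nearly clustered, independently of the initial rankings and the dimension; see Theorem \ref{t:time}.

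\vskip1mm
There is a large literature on related models of opinion dynamics. Exponential convergence under ellipticity, for any norm and in continuous time, is in Motsch--Tadmor, \cite{MT}. Convergence without a rate is known in great generality, \cite{L}, \cite{BHT}, \cite{HT}. The closest earlier results on rates without ellipticity are Euclidean and concern the variant where the weights are normalized to sum to one. Jabin and Motsch, \cite{JM}, proved convergence to clusters in all dimensions and gave a rate in dimension one. Yamasaki and Tanaka, \cite{YT}, proved exponential convergence when the interaction graph becomes a union of complete graphs, and gave rates for smooth kernels in terms of a {\L}ojasiewicz exponent. For the freezing time of that variant when $\rho$ is an indicator function, see \cite{Ma}, \cite{YG}. A different dynamical characterization of inner products, by contraction of gradient flows, is due to Ohta, \cite{O}.

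\section{The equation}

Let $\Gamma$ be the complete graph with $N=d+1\geq 4$ vertices, $\cE$ its set of unoriented edges, and $\cB$ a real Banach space. The function $\rho:[0,\infty)\to[0,1]$ is nonincreasing. Its value at zero does not affect the equation, so we take $\rho(0)=\rho(0+)=\rho_0>0$. Set $R=\sup\{s\,|\,\rho(s)>0\}\in(0,\infty]$. When $R$ is finite, it can be scaled to be one.

For $u:\Gamma\to\cB$, set $\|u\|_\infty=\max_v\|u(v)\|$. The \emph{length} and \emph{weight} of an edge $e=vw$ are
\[
 s_e=\|u(w)-u(v)\| \quad\text{and}\quad \rho_e=\rho(s_e)\, .
\]
A \emph{solution} is a map $u:\Gamma\times\ZZ_+\to\cB$ with
\begin{align}\label{e:eq}
 \partial_t u=L(u)\, ,\qquad L(u)(v)=\frac1d\sum_{w\ne v}\rho_{vw}\,(u(w)-u(v))\, .
\end{align}
Here $\partial_tu=u(t+1)-u(t)$ and $u(t)=u(\cdot,t)$. The time one map is $A(u)=u+L(u)$. The values of $A(u)$ are convex combinations of those of $u$, so a solution stays in the finite dimensional space spanned by its initial values. The letters $c$ and $C$ denote positive constants that do not depend on $t$.

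Two examples will serve for comparison.

\subsubsection{The elliptic case}
Set $\|\nabla u\|_\infty=\max_e s_e$. If $a=\rho(\|\nabla u(0)\|_\infty)>0$, then \cite[Section 4]{CM} gives
\begin{align}\label{e:CM}
 \|\nabla u(t)\|_\infty\leq \e^{-a\,t\,\frac{d-1}{d}}\,\|\nabla u(0)\|_\infty\, .
\end{align}

\subsubsection{An isolated pair}\label{ss:pair}
Suppose that $R<\infty$, one edge has length $s\in(0,R)$, and all other edges are longer than $2R$. This is an open condition. Only the pair moves, and one step replaces $s$ by $s'=(1-2\rho(s)/d)\,s$. Hence, $s'/s$ tends to the number $r$ in \eqr{e:r}. Moreover,
\begin{align}\label{e:pair}
 \int_{s'}^{s}\frac{d\sigma}{\sigma\,\rho(\sigma)}\leq\frac{s-s'}{s'\,\rho(s)}\leq\frac{2}{d-2}\, .
\end{align}
If $\rho$ is Lipschitz, it follows that the time needed to reach $R/2$ is unbounded as the initial length tends to $R$. Thus, the constant in an exponential bound cannot be uniform, even on bounded sets of initial rankings.

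\section{Clusters and the decay of the total length}

We begin with a monotonicity formula that holds for every norm. It uses the same product coupling as the proof of \eqr{e:CM} in \cite{CM}, but with a sum over the edges in place of a maximum.

\begin{Pro}\label{p:length}
Every $u:\Gamma\to\cB$ satisfies
\begin{align}
 \sum_e s_e(A(u))\leq\sum_e s_e(u)-\frac{d-1}{d^2}\,\sum_e \rho_e\,s_e(u)\, .
\end{align}
\end{Pro}

\begin{proof}
We have $A(u)(v)=\sum_wP_{vw}\,u(w)$, where $P$ is the symmetric stochastic matrix with $d\,P_{vw}=\rho_{vw}$ for $w\ne v$ and $d\,P_{vv}=\sum_{w\ne v}(1-\rho_{vw})$. Therefore,
\[
 \|A(u)(v)-A(u)(v')\|\leq\sum_{w\ne w'}P_{vw}\,P_{v'w'}\,s_{ww'}\, .
\]
When this is summed over the ordered pairs $v\ne v'$, the coefficient of $s_{ww'}$ is $1-(P^2)_{ww'}$. Finally,
\[
 d^2\,(P^2)_{ww'}\geq\rho_{ww'}\sum_{v\ne w,w'}\left(2-\rho_{vw}-\rho_{vw'}+\rho_{vw}\,\rho_{vw'}\right)\geq(d-1)\,\rho_{ww'}\, ,
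\]
since each term of the sum is $1+(1-\rho_{vw})(1-\rho_{vw'})$.
\end{proof}

A map is \emph{clustered} if no edge has length in $(0,R)$. Its \emph{clusters} are its level sets. An edge is \emph{inner} if its ends are in the same cluster and \emph{outer} otherwise. A clustered map is \emph{separated} if every outer edge is strictly longer than $R$. We recover the existence of a limit (cf. \cite{BHT}, \cite{HT}):

\begin{Cor}\label{c:limit}
Every solution converges to a clustered map $u_\infty$, and
\begin{align}\label{e:total}
 \sum_{t\geq0}\sum_e\rho_e\,s_e(u(t))\leq\frac{d^2}{d-1}\,\sum_es_e(u(0))\, .
\end{align}
\end{Cor}

\begin{proof}
Summing Proposition \ref{p:length} gives \eqr{e:total}. Thus, $\sum_t\|\partial_tu\|_\infty<\infty$ and $s_e\,\rho(s_e)\to0$ for each $e$. The latter rules out a limiting length in $(0,R)$.
\end{proof}

Given a partition into clusters, let $\Pi u$ be the map that replaces $u$ by its average on each cluster. Define
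\begin{align}
 Qu(v)=\frac{\rho_0}{d}\sum_{w:\ vw\text{ inner}}(u(v)-u(w))\, ,\quad
 F(u)(v)=\frac1d\sum_{w:\ vw\text{ outer}}\rho_{vw}\,(u(w)-u(v))\, .
\end{align}
On a cluster with $m$ members, $Qu=\frac{m\rho_0}{d}\,(u-\Pi u)$. Since $d\geq3$, we have $0<r<1$ and
\begin{align}\label{e:eigen}
 \left|1-\frac{m\rho_0}{d}\right|\leq r\qquad\text{for }2\leq m\leq d+1\, .
\end{align}
The inner edges cancel when $L(u)$ is summed over a cluster, so
\begin{align}\label{e:centers}
 \Pi A(u)=\Pi u+\Pi F(u)\, .
\end{align}

Separated limits are easy to understand; cf. \cite{SR}, \cite{YT}.

\begin{Lem}\label{l:separated}
Suppose that $\rho$ is $C^1$. The initial maps whose limit is separated form an open set. For each of them, the outer weights vanish for large $t$ and
\begin{align}\label{e:mainrate}
 \|u(t)-u_\infty\|_\infty\leq C\,r^t\, .
\end{align}
Furthermore, if $v$ lies in a cluster with $m$ members, then
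\begin{align}\label{e:clusterrate}
 \limsup_{t\to\infty}\|u(v,t)-u_\infty(v)\|^{1/t}\leq\left|1-\frac{m\rho_0}{d}\right|\, .
\end{align}
\end{Lem}

\begin{proof}
Choose $\delta\in(0,R/2)$ so that the outer edges of $u_\infty$ are longer than $R+2\delta$. On the closed $\delta$-ball about $u_\infty$, the outer weights vanish. By convexity, $A$ maps this ball to itself. Every clustered map in the ball is separated, so the continuity of $A$ gives openness.

Once $u(t)$ is in the ball, $\Pi u(t)=u_\infty$ by \eqr{e:centers}. If $z$ is the restriction of $u-u_\infty$ to a cluster with $m$ members, then $z=0$ when $m=1$, and in general
\[
 z(t+1)=\left(1-\frac{m\rho_0}{d}\right)z(t)+O(\|z(t)\|_\infty^2)\, .
\]
This gives \eqr{e:clusterrate}, so $\sum_t\|z(t)\|_\infty<\infty$. Iterating the inequality $\|z(t+1)\|_\infty\leq r\,(1+C\|z(t)\|_\infty)\,\|z(t)\|_\infty$ gives \eqr{e:mainrate}.
\end{proof}

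\section{Exponential convergence for an arbitrary norm}

When $\cB$ has finite dimension and $\rho$ is $C^1$, the map $A$ is locally Lipschitz and, thus, differentiable almost everywhere. We say that $A$ is \emph{nonsingular} if $\det dA\ne0$ almost everywhere. The next theorem is our main result. The norm need not be smooth or strictly convex.

\begin{Thm}\label{t:main}
Suppose that $\cB$ has finite dimension, $\rho$ is $C^1$ on $[0,\infty)$, and $A$ is nonsingular. For an open set of initial maps whose complement has measure zero:
\begin{itemize}
\item The limit $u_\infty$ is separated, and distinct clusters stop interacting in finite time.
\item $\|u(t)-u_\infty\|_\infty\leq C\left(1-\frac{2\rho_0}{d}\right)^t$, where $C$ depends on the solution, and \eqr{e:clusterrate} holds.
\end{itemize}
\end{Thm}

When $R<\infty$, the isolated pair shows that the ratio cannot be lowered. In the elliptic case there is one cluster, and the asymptotic ratio in \eqr{e:clusterrate} is at most the one in \eqr{e:CM}. We do not know whether the assumptions on $\rho$ and $A$ are needed for exponential convergence almost everywhere.

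The next lemma shows that nonsingularity is a mild condition. The idea of varying the step size is familiar from gradient descent; cf. \cite{MB}.

\begin{Lem}\label{l:nonsing}
Suppose that $\cB$ has finite dimension and $\rho$ is $C^1$. If $\rho(s)+s\,|\rho'(s)|<\frac12$ for all $s$, then $A$ is nonsingular. In general, the time one map for $\tau\rho$ is nonsingular for all but countably many $\tau\in(0,1]$.
\end{Lem}

\begin{proof}
For a $C^1$ function $\psi$, the pointwise Lipschitz constant of $x\mapsto\psi(\|x\|)\,x$ at a point of norm $s$ is at most
\begin{align}\label{e:lip}
 |\psi(s)|+s\,|\psi'(s)|\, .
\end{align}
In the first case, this gives $\|dL\|<1$ with respect to $\|\cdot\|_\infty$. For the second claim, let $Z_\tau$ be the set where $\det(I+\tau\,dL)=0$. A point lies in at most $N\dim\cB$ of these sets. Hence, $\sum_\tau\Vol(Z_\tau\cap B)<\infty$ for every ball $B$, and only countably many $Z_\tau$ have positive measure.
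\end{proof}

\begin{Cor}
If $\rho$ is $C^1$ and $\rho+s\,|\rho'|<\frac12$, then the two conclusions of Theorem \ref{t:main} hold for an open dense set of initial maps in any Banach space.
\end{Cor}

\begin{proof}
Openness is in Lemma \ref{l:separated}. For density, apply the theorem in a finite dimensional subspace that contains the values of a given map.
\end{proof}

The usual way to show that an equilibrium attracts only a null set is to find an unstable eigenvalue. There is none here, since the derivative of $A$ at a clustered map is $I-Q$. We will instead show that the motion of the cluster averages can shrink volume by at most a bounded factor. The reason is that the trace of the derivative of $\rho(\|x\|)\,x$ does not involve the derivative of the norm, and $\rho'$ enters it with a sign.

\subsection{Horizontal sets}

Suppose that $R=1$, so $\rho=\rho'=0$ on $[1,\infty)$. Fix a clustered map $u_*$ that is not separated, and use its clusters to define $\Pi$, $Q$ and $F$. Write $u=y+z$, where $y=\Pi u$, and let $Y$ be the range of $\Pi$, with a Lebesgue measure. Set
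\[
 \omega(u)=\sum_{e\text{ outer}}\rho_e\, ,\qquad \kappa(u)=\sum_{e\text{ outer}}s_e\,|\rho'(s_e)|\, .
\]
Let $U$ be the closed ball about $u_*$ of radius $\delta<\frac14$. Given $\eta\in(0,1)$, we call a set of maps \emph{horizontal} if any two of its elements satisfy
\[
 \|z-z'\|_\infty\leq\eta\,\|y-y'\|_\infty\, .
\]
A horizontal set $K$ is a graph over $\Pi K$. We write $u_K(y)$ for its point over $y$.

\begin{Lem}\label{l:volume}
There exist $\eta$, $\delta$ and $C$ with the following property. If $K\subset U$ is compact and horizontal, then so is $A(K)$, and every Borel function $\phi\geq0$ on $Y$ satisfies
\begin{align}\label{e:volume}
 \int_{\Pi A(K)}\phi\;\geq\;\int_{\Pi K}\phi\big(\Pi A(u_K(y))\big)\,\e^{-C\,\omega(u_K(y))}\,dy\, .
\end{align}
(The set $A(K)$ need not lie in $U$.)
\end{Lem}

\begin{proof}
The constants $C$ below do not depend on $\eta$, $\delta$ or $K$. Write $A(u)=y+(I-Q)z+\cN(u)$. Apply \eqr{e:lip} with $\psi=\rho-\rho_0$ on the inner edges and $\psi=\rho$ on the outer ones. It shows that the Lipschitz constant $\epsilon$ of $\cN$ on $U$ tends to zero with $\delta$. For $u,u'\in K$, \eqr{e:eigen} gives
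\begin{align*}
 \|\Pi(A(u)-A(u'))\|_\infty&\geq(1-2\epsilon)\,\|y-y'\|_\infty\, ,\\
 \|(I-\Pi)(A(u)-A(u'))\|_\infty&\leq(r\eta+4\epsilon)\,\|y-y'\|_\infty\, .
\end{align*}
If $6\epsilon\leq(1-r)\,\eta$, then $A(K)$ is horizontal and $T=\Pi\circ A\circ u_K$ is injective on $\Pi K$.

Extend $u_K(y)-y$, coordinate by coordinate, to a $C\eta$-Lipschitz map from $Y$ to $\ker\Pi$. For each outer edge, $x_{vw}=u_K(y)(w)-u_K(y)(v)$ and $s_{vw}=\|x_{vw}\|$ are Lipschitz functions of $y$. By Rademacher's theorem, all of them are differentiable at almost every point of $\Pi K$. Fix such a point, and let $\xi$ be a functional of norm one with $\xi(x_{vw})=s_{vw}$ there. The nonnegative function $s_{vw}-\xi(x_{vw})$ vanishes at the point, so $ds_{vw}=\xi\circ dx_{vw}$. Thus,
\[
 d(\rho_{vw}\,x_{vw})=H_{vw}\circ dx_{vw}\, ,\qquad H_{vw}(h)=\rho_{vw}\,h+\rho'(s_{vw})\,\xi(h)\,x_{vw}\, .
\]
Since $\rho'\leq0$, we have
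\begin{align}\label{e:trace}
 -\Tr H_{vw}=s_{vw}\,|\rho'(s_{vw})|-\rho_{vw}\dim\cB\, ,\qquad \|H_{vw}\|\leq\omega+\kappa\, .
\end{align}
By \eqr{e:centers}, $dT=I+M$, where the value of $M\dot y$ on a cluster $\Gamma_0$ is
\[
 \frac{1}{d\,|\Gamma_0|}\sum_{v\in\Gamma_0,\,w\notin\Gamma_0}H_{vw}\big(\dot y(w)-\dot y(v)+O(\eta\,\|\dot y\|_\infty)\big)\, .
\]
The terms with $\dot y(w)$ are off the diagonal. Hence, \eqr{e:trace} gives $\|M\|\leq C(\omega+\kappa)$ and
\[
 \Tr M\geq\frac{\kappa}{d^2}-C\,\omega-C\,\eta\,(\omega+\kappa)\, .
\]
The supremum of $\omega+\kappa$ on $U$ tends to zero with $\delta$. Choosing first $\eta$ and then $\delta$ small, we get
\[
 \log\det dT\geq\Tr M-C\,\|M\|^2\geq-C\,\omega\, .
\]
The change of variables formula for injective Lipschitz maps, \cite{EG}, now gives \eqr{e:volume}.
\end{proof}

\begin{Cor}\label{c:null}
Let $U$ be as in Lemma \ref{l:volume}. The set $S$ of initial maps whose solution stays in $U$ and has a limit that is not separated has measure zero.
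\end{Cor}

\begin{proof}
The limit is a Borel function of the initial map, so $S$ is Borel. By Fubini's theorem and inner regularity, it suffices to show that $\Vol(\Pi K)=0$ when $K\subset S$ is compact and $z$ is constant on $K$. Such a $K$ is horizontal and, by Lemma \ref{l:volume}, so is each $A^t(K)\subset U$.

Outer edges have length at least $\frac12$ in $U$. Thus, \eqr{e:total} bounds $\sum_t\omega(A^t(u))$ uniformly for $u\in K$. Iterating \eqr{e:volume} gives, for every open $O\subset Y$ and every $t$,
\begin{align}\label{e:O}
 \Vol(O)\geq c\,\Vol\{y\in\Pi K\,|\,\Pi A^t(u_K(y))\in O\}\, ,
\end{align}
where $c$ does not depend on $O$ or $t$.

Let $\Sigma$ be the set of $y\in Y$ with an outer edge of length one. It has measure zero, since the unit sphere of $\cB$ does. A clustered map in $U$ has the same clusters as $u_*$, so every solution starting in $K$ converges to a point of $\Sigma$. If $O\supset\Sigma$, then \eqr{e:O} and Fatou's lemma give $\Vol(O)\geq c\,\Vol(\Pi K)$. The left side can be made arbitrarily small.
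\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:separated}, it remains to show that almost every limit is separated. This is automatic if $R=\infty$, so suppose that $R=1$. We use a standard covering argument; cf. \cite{LSJR}. The clustered maps that are not separated are covered by the interiors of countably many balls $U_j$ from Lemma \ref{l:volume}. Let $S_j$ be the corresponding null sets from Corollary \ref{c:null}. If the limit of $u$ is not separated, then $A^t(u(0))\in S_j$ for some $t$ and $j$.

If $Z$ is a Borel null set, then $\int_{A^{-1}(Z)}|\det dA|=0$ by the area formula, \cite{EG}. As $A$ is nonsingular, $A^{-1}(Z)$ is null. Therefore, so is $\bigcup_{t,j}A^{-t}(S_j)$.
\end{proof}

\section{The optimal rate in a Hilbert space}

In this section, the target is a Hilbert space $\cH$ and $\rho$ need not be continuous. We may assume that $\cH$ has finite dimension. For maps on $\Gamma$, set $\langle f,g\rangle=\sum_v\langle f(v),g(v)\rangle$ and $\|f\|_2^2=\langle f,f\rangle$. Set
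\[
 \theta=\frac{\pi}{N}\, ,\qquad \nu=\frac{2\rho_0}{d}\,\sin^2\theta\, ,\qquad r_*=1-\nu\, .
\]

\begin{Thm}\label{t:hilbert}
Every solution with values in $\cH$ satisfies
\begin{align}\label{e:hilbert}
 \limsup_{t\to\infty}\|u(t)-u_\infty\|_\infty^{1/t}\leq r_*\, .
\end{align}
If $\rho$ is H\"older continuous at $0$, then $\|u(t)-u_\infty\|_\infty\leq C\,r_*^t$. Conversely, for each $d\geq3$ and $\rho_0\in(0,1]$, there are a continuous $\rho$, equal to $\rho_0$ near $0$, and a real-valued solution with $\|u(t)-u_\infty\|_\infty\geq c\,r_*^t$.
\end{Thm}

The proof uses an energy inequality and a sharp Poincar\'e inequality. The latter limits how far the pull between clusters can cancel the pull within them.

\subsection{Energy}

Set $\Phi(s)=2\int_0^s\sigma\,\rho(\sigma)\,d\sigma$ and $E(u)=\frac1d\sum_e\Phi(s_e)$. This is the weighted energy of \cite[Section 11]{CM}. Its monotonicity in discrete time follows from a known concavity argument; cf. \cite{RMF}, \cite{YT}.

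\begin{Lem}\label{l:energy}
Let $E'$ and $L'$ be the parts of $E$ and $L$ that come from a set of edges $\cE'$, and set $p=L(u)$. Then
\begin{align}\label{e:partial}
 E'(A(u))-E'(u)\leq-2\,\langle L'(u),p\rangle+\frac32\,\max_{e\in\cE'}\rho_e\;\|p\|_2^2\, .
\end{align}
In particular, $E(A(u))\leq E(u)-\frac12\,\|L(u)\|_2^2$.
\end{Lem}

\begin{proof}
Since $\rho$ is nonincreasing, $\Phi(s')-\Phi(s)\leq\rho(s)\,(s'^2-s^2)$. Apply this on each edge of $\cE'$, expand the squares, and use $\sum_{vw\in\cE}\|p(v)-p(w)\|^2\leq N\,\|p\|_2^2$.
\end{proof}

\subsection{A Poincar\'e inequality for clusters}

The next proof measures the total pull across each cut of an ordered committee, as in \cite{BHT} and \cite{YG}.

\begin{Pro}\label{p:poincare}
Let $u$ be a solution, and define $Q$ and $F$ from the clusters of $u_\infty$. For all large $t$ and all $g:\Gamma\to\cH$,
\begin{align}
 \|F(u(t))-Qg\|_2^2\geq\nu\,\langle Qg,g\rangle\, .
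\end{align}
\end{Pro}

\begin{proof}
In a generic orthonormal basis, each coordinate of $u_\infty$ takes distinct values on distinct clusters. We can work with one coordinate at a time, so assume that $u$ and $g$ are real-valued. Number the vertices $1,\dots,N$ so that $u_\infty$ is nondecreasing and $g$ is nondecreasing within each cluster. Set $J_k=\sum_{i\leq k}(F-Qg)(i)$, so $J_0=J_N=0$. For large $t$, each outer edge $ij$ with $i<j$ has $u(i,t)<u(j,t)$. It follows that $\sum_{i\leq k}F(i)\geq0$ for every $k$.

Consider a cluster on which $g$ is not constant. Let $m\geq2$ be its size, $\bar g$ the average of $g$ on it, and $b$ the sum of $(g-\bar g)_+$ over it. Let $k$ be its last vertex with $g\leq\bar g$. Then $J_k\geq\frac{m\rho_0}{d}\,b$, while the cluster contributes
\[
 \frac{m\rho_0}{d}\sum(g-\bar g)^2\leq\frac{2m\rho_0}{d}\,b^2\leq\frac{d}{\rho_0}\,J_k^2
\]
to $\langle Qg,g\rangle$. Both $k$ and $k+1$ lie in the cluster, so the $k$'s from distinct clusters differ by at least two. The claim now follows from Lemma \ref{l:wirtinger} below.
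\end{proof}

\begin{Lem}\label{l:wirtinger}
Suppose that $J_0=J_N=0$ and that $0<k_1<\dots<k_l<N$ differ by at least two. Then
\begin{align}
 \sum_{k=1}^N(J_k-J_{k-1})^2\geq2\sin^2\theta\,\sum_{i=1}^lJ_{k_i}^2\, .
\end{align}
\end{Lem}

\begin{proof}
Set $k_0=0$, $k_{l+1}=N$, $h_k=\sin k\theta$, and $\sigma_i=(h_{k_{i+1}}-h_{k_i})/(k_{i+1}-k_i)$. Picone's inequality $(a-b)^2\geq(a^2/\alpha-b^2/\beta)(\alpha-\beta)$ holds for $\alpha,\beta>0$. It also holds for $b=\beta=0$ if $b^2/\beta$ is read as zero. With Cauchy--Schwarz, it gives
\[
 \sum_{k=1}^N(J_k-J_{k-1})^2\geq\sum_{i=0}^l\frac{(J_{k_{i+1}}-J_{k_i})^2}{k_{i+1}-k_i}\geq\sum_{i=1}^l\frac{J_{k_i}^2}{h_{k_i}}\,(\sigma_{i-1}-\sigma_i)\, .
\]
For $k=k_i$, the concavity of $h$ on $[0,N]$ gives $2\sigma_{i-1}\geq h_k-h_{k-2}$ and $2\sigma_i\leq h_{k+2}-h_k$. (When $k=1$ the first is an equality, and when $k=N-1$ the second is.) Hence, $\sigma_{i-1}-\sigma_i\geq(1-\cos2\theta)\,h_k$.
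\end{proof}

\subsection{The upper and lower bounds}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t:hilbert}]
Write $[g]=\langle Qg,g\rangle$ and $p=\partial_tu$, and set
\[
 q(t)=[u(t)]=\frac{\rho_0}{d}\sum_{e\text{ inner}}s_e^2\, ,\qquad \Psi(t)=\frac1d\sum_{e\text{ outer}}\big(\Phi(R)-\Phi(s_e)\big)\geq0\, .
\]
Since $\Phi(s)\leq\rho_0\,s^2$, Lemma \ref{l:energy} gives
\begin{align}\label{e:trap}
 \frac12\,\|p\|_2^2\leq E(u(t))-E(u_\infty)\leq q-\Psi\, .
\end{align}
Let $\epsilon(t)$ be the sum of the outer weights and of the numbers $\rho_0-\rho_e$ for the inner edges. It tends to zero by Corollary \ref{c:limit}. If $\tilde p=F-Qu$, then $\|p-\tilde p\|_2\leq C\epsilon\sqrt q$. By \eqr{e:trap}, each of $p$, $\tilde p$ and $F$ is $O(\sqrt q)$. Applying \eqr{e:partial} to the outer edges gives
\begin{align}\label{e:Psi}
 \Psi(t+1)-\Psi(t)\geq2\,\langle F,\tilde p\rangle-C\,\epsilon\,q\, .
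\end{align}

Set $f=\tilde p+\nu u$ and, for large $t$, apply Proposition \ref{p:poincare} with $g=u+f/(2r_*)$. Expanding both sides, we get
\[
 \|\tilde p\|_2^2\geq\nu\,q+\frac{[f]}{r_*}-\frac{\langle(Q-\nu)Qf,f\rangle}{4r_*^2}\geq\nu\,q+\frac{[f]}{2r_*}\, .
\]
The last step used $0\leq Q\leq\frac43\leq2-\nu=2r_*+\nu$. Since $F=\tilde p+Qu$ and $f+r_*u=u+\tilde p$,
\begin{align}\label{e:Fp}
 2r_*\,\langle F,\tilde p\rangle\geq[f]+2r_*\,\langle Qu,f\rangle=[u+\tilde p]-r_*^2\,q\geq q(t+1)-r_*^2\,q-C\,\epsilon\,q\, .
\end{align}
Define $V=q-r_*\Psi$. By \eqr{e:trap}, $\nu\,q\leq V\leq q$. Combining \eqr{e:Psi} and \eqr{e:Fp} gives
\begin{align}\label{e:V}
 V(t+1)\leq r_*^2\,q-r_*\Psi+C\,\epsilon\,q\leq\big(r_*^2+C\,\epsilon(t)\big)\,V(t)\, .
\end{align}
As $\|p\|_2\leq C\sqrt V$, summing a geometric series gives, for large $t$,
\begin{align}\label{e:dist}
 \|u(t)-u_\infty\|_\infty\leq C\sqrt{V(t)}\leq C\sqrt{q(t)}\, .
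\end{align}
Now \eqr{e:hilbert} follows from \eqr{e:V} and \eqr{e:dist}. If $\rho$ is H\"older continuous at $0$, then $\sum_t\epsilon(t)<\infty$ by \eqr{e:hilbert} and \eqr{e:total}. In this case, \eqr{e:V} gives $V\leq C\,r_*^{2t}$.
\end{proof}

\begin{Cor}\label{c:C1}
If $\rho$ is $C^1$, then \eqr{e:hilbert} holds with $r$ in place of $r_*$.
\end{Cor}

\begin{proof}
If there are outer edges, then $R<\infty$ and their lengths are at least $R-C\sqrt q$ by \eqr{e:dist}. Since $\rho(R)=\rho'(R)=0$, we get $F=o(\sqrt q)$. Thus, $u(t+1)=(I-Q)\,u(t)+o(\sqrt q)$, and \eqr{e:eigen} gives $q(t+1)\leq(r+o(1))^2\,q(t)$. Now use \eqr{e:dist} again.
\end{proof}

The extremal solution is a chain of pairs, each of which is just in contact with the next.

\begin{proof}[Proof of the lower bound in Theorem \ref{t:hilbert}]
Take $\rho(s)=\min\{\rho_0,\sqrt{(1-s)_+}/s\}$. We look for a solution on $\Gamma=\{1,\dots,N\}$ of the form
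\[
 u(k,t)=\lceil k/2\rceil-W_k(t)+W_{k-1}(t)\, ,\qquad W_0=W_N=0\, .
\]
Set $J_k=-d\,\partial_tW_k$ and, for $0<k<N$, $D_k=2W_k-W_{k-1}-W_{k+1}$. Then $d\,\partial_tu(k)=J_k-J_{k-1}$. The gap $u(k+1)-u(k)$ is $D_k$ for odd $k$ and $1+D_k$ for even $k$. We will solve
\begin{align}\label{e:chain}
 J_k=\rho_0\,D_k\ \text{ for odd }k\, ,\qquad D_k=-J_k^2\ \text{ for even }k\, .
\end{align}
Let $H_k=\sin k\theta$ for odd $k$ and $H_k=\cos\theta\,\sin k\theta$ for even $k$. We prescribe $W_k(0)=\epsilon H_k$ for odd $k$.

First replace $J_k^2$ in \eqr{e:chain} by a given function $G_k(t)$. When $G=0$, direct substitution shows that the solution is $W^0=\epsilon\,r_*^t\,H$. In general, the even equations express the even components in terms of the odd ones and $G$. The odd components then satisfy $W(t+1)=MW(t)+M'G(t)$ for fixed matrices $M$ and $M'$. The entries of $M$ are nonnegative, and the odd part of $H$ is a positive eigenvector with eigenvalue $r_*$. Hence, $\|M^t\|\leq C\,r_*^t$. The difference $W-W^0$ is linear in $G$, and
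\[
 \sup_{k,t}\,r_*^{-t}\,|W_k(t)-W^0_k(t)|\leq C\,\sup_{k,t}\,r_*^{-2t}\,|G_k(t)|\, .
\]
Since $J_k^2$ is quadratic in $W$, the contraction mapping principle, in the norm on the left, solves \eqr{e:chain} for small $\epsilon>0$ with $W=W^0+O(\epsilon^2r_*^t)$.

For $0<k<N$, it follows that $J_k=\epsilon\,r_*^t\,(d\,\nu H_k+O(\epsilon))$ is positive. The odd gaps are comparable to $\epsilon\,r_*^t$ and the even gaps are $1-O(\epsilon^2r_*^{2t})$. Two consecutive gaps therefore add up to more than one, so only consecutive members interact. By \eqr{e:chain}, the $k$th gap $s$ satisfies $s\,\rho(s)=J_k$. Thus, $u$ solves \eqr{e:eq}, and the first gap gives the lower bound.
\end{proof}

\section{Slow convergence and a characterization of Hilbert spaces}

We will see next that the exceptional set in Theorem \ref{t:main} cannot be removed for any other norm. We write $f\asymp g$ if $c\,g\leq f\leq C\,g$.

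\begin{Thm}\label{t:dichotomy}
Suppose that $\rho$ is $C^1$ and $R<\infty$.
\begin{itemize}
\item If $\cB$ is a Hilbert space, then every solution has $\limsup_{t\to\infty}\|u(t)-u_\infty\|_\infty^{1/t}\leq r$.
\item If the norm of $\cB$ does not come from an inner product, then there is $d_0$, depending only on $\cB$, so that for every $d\geq d_0$ some solution has
\begin{align}
 \lim_{t\to\infty}\|u(t)-u_\infty\|_\infty^{1/t}=1\, .
\end{align}
If also $\rho(s)\asymp(R-s)^\alpha$ as $s\uparrow R$ for some $\alpha>1$, then this solution has $\|u(t)-u_\infty\|_\infty\asymp t^{-1/(\alpha-1)}$ for $t\geq1$.
\end{itemize}
\end{Thm}

The first claim is Corollary \ref{c:C1}. For the second, recall from \cite{JvN} that a norm comes from an inner product if its restriction to each two dimensional subspace does. We may therefore work in a normed plane $X$ that is not Euclidean, and take $R=1$.

\subsection{Expanding frames}

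A unit vector $x\in X$ is \emph{smooth} if the norm is differentiable at $x$. The derivative $x^*$ is then the only functional of norm one with $x^*(x)=1$.

Consider finitely many points $x_j\in X$ with mutual distances at least one. Write $j\sim k$, and call the pair a \emph{contact}, if $x_{jk}=x_k-x_j$ has norm one. The points form an \emph{expanding frame} if there is at least one contact, $x_{jk}$ is smooth for each contact, and there are masses $m_j>0$ and coefficients $\ell_{jk}=\ell_{kj}\geq0$ with
\begin{align}\label{e:frame}
 (\zeta_k-\zeta_j)(x_{jk})>0\ \text{ for all }j\sim k\, ,\qquad\text{where }\ \zeta_j=\frac{1}{m_j}\sum_{k\sim j}\ell_{jk}\,x_{jk}^*\, .
\end{align}
This condition is open and homogeneous in the masses, so they can be taken to be integers.

The next lemma is Chetaev's instability argument, run backwards in time.

\begin{Lem}\label{l:slow}
If $X$ has an expanding frame with integer masses, then a solution as in the second part of Theorem \ref{t:dichotomy} exists whenever $d+1\geq\sum_jm_j$.
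\end{Lem}

\begin{proof}
Place $m_j$ members at a point $y_j$ near $x_j$, and any remaining members at one distant point. Members at the same point stay together, and the distant ones do not move. We can thus regard $A$ and $L$ as maps of $y=(y_j)$. On a small closed ball $U$ of radius $\delta$ about $x=(x_j)$,
\[
 L(y)_j=\frac1d\sum_{k\sim j}m_k\,\rho_{jk}\,(y_k-y_j)\, ,\qquad\rho_{jk}=\rho(\|y_k-y_j\|)\, .
\]
We have $L(x)=0$ and, by \eqr{e:lip}, we may assume that $L$ is $\frac12$-Lipschitz on $U$. Summing over the contacts, set
\[
 G(y)=\sum\ell_{jk}\,(1-\|y_k-y_j\|)\, ,\qquad\omega(y)=\sum\rho_{jk}\, .
\]
The function $G$ is concave and is differentiable at $x$, with $dG(\dot y)=\sum_jm_j\,\zeta_j(\dot y_j)$. Its supergradients at nearby points converge to $dG$, so $G(y')-G(y)=dG(y'-y)+o(\|y'-y\|_\infty)$ as $y,y'\to x$. Also,
\[
 -dG(L(y))=\frac1d\sum m_j\,m_k\,\rho_{jk}\,(\zeta_k-\zeta_j)(y_k-y_j)\, .
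\]
If $\delta$ is small, then \eqr{e:frame} gives on $U$
\begin{align}\label{e:chetaev}
 \|L(y)\|_\infty\leq C\,\omega(y)\, ,\qquad G(y)-G(A(y))\asymp\omega(y)\, .
\end{align}
If $G(y)\geq0$, then some contact has length at most $1-c\,G(y)$, so
\begin{align}\label{e:omega}
 \rho(1-c\,G(y))\leq\omega(y)\leq C\,\rho(1-2\,\|y-x\|_\infty)\, .
\end{align}

By the contraction mapping principle, each $y$ with $\|y-x\|_\infty\leq\delta/2$ has a preimage under $A$ in $U$, which is at most twice as far from $x$. Start from $(1-\epsilon)\,x$, where $G>0$, and take preimages repeatedly. By \eqr{e:chetaev} and \eqr{e:omega}, each step increases $G$ by at least a fixed positive amount depending on $\epsilon$. After finitely many steps $T_\epsilon$, we therefore reach $y^\epsilon\in U$ with $\|y^\epsilon-x\|_\infty>\delta/2$. Since each step at most doubles the distance to $x$, $T_\epsilon\to\infty$ as $\epsilon\to0$. Summing \eqr{e:chetaev} gives
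\[
 \|A^t(y^\epsilon)-(1-\epsilon)\,x\|_\infty\leq C\,G(A^t(y^\epsilon))\qquad\text{for }t\leq T_\epsilon\, .
\]
A subsequence of the $y^\epsilon$ converges to some $y(0)\ne x$. Its solution $y(t)$ stays in $U$ and satisfies $G_t\equiv G(y(t))\asymp\|y(t)-x\|_\infty$. It never reaches $x$, since $A$ is injective on $U$.

The lower bound in \eqr{e:omega} forces $G_t\to0$. The upper bound and $\rho(1)=\rho'(1)=0$ give $G_{t+1}/G_t\to1$, so $G_t^{1/t}\to1$. If $\rho(s)\asymp(1-s)^\alpha$, then $G_t-G_{t+1}\asymp G_t^\alpha$. In this case, $G_{t+1}^{1-\alpha}-G_t^{1-\alpha}\asymp1$, which gives the last claim.
\end{proof}

\subsection{Parallelograms}

Our frame will be a large parallelogram with a heavy anchor attached to each corner. In a Euclidean plane, the numbers $a_i$ and $b_i$ below would be equal.

\begin{Lem}\label{l:parallelogram}
Let $p_1,p_2,n_1,n_2$ be smooth unit vectors with $1<\|p_1\pm p_2\|<2$, and set $p_0=-p_2$. Suppose that for $i=1,2$ there are $a_i>0$ and $b_i\geq0$ so that
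\begin{itemize}
\item $n_i$ is a positive multiple of $p_{i-1}-a_i\,p_i$.
\item $n_i^*$ is a positive multiple of $p_{i-1}^*-b_i\,p_i^*$.
\end{itemize}
If $b_1b_2<1<a_1a_2$, then $X$ has an expanding frame.
\end{Lem}

\begin{proof}
Take indices modulo four, with $p_{i+2}=-p_i$, $n_{i+2}=-n_i$, $a_{i+2}=a_i$ and $b_{i+2}=b_i$. Since $\|p_1\pm p_2\|<2$, we have $|p_i^*(p_{i\pm1})|<1$. In particular, $p_1^*$ and $p_2^*$ are independent. For a large integer $K$, choose corners $c_i$ with $c_{i+1}=c_i+Kp_i$. The points of the frame are the $c_i+jp_i$ for $0\leq j<K$ and the four anchors $c_i+n_i$.

We first find the contacts. Suppose that $x,y,z$ are unit vectors and $y$ is a positive combination of $x$ and $z$. The segment from $x$ to $z$ contains $\tau y$ for some $\tau\in(0,1]$, and
\[
 \|x-y\|+\|z\|\leq(\|x-\tau y\|+1-\tau)+(\tau+\|\tau y-z\|)=\|x-z\|+1\, .
\]
Thus, $\|x-z\|\geq\|x-y\|$; this is the monotonicity lemma for normed planes, cf. \cite{MSW}. Apply it to $(p_i,p_{i-1},n_i)$ and to $(-p_{i-1},-p_i,n_i)$. We see that the three directions $p_i$, $-p_{i-1}$, $n_i$ at $c_i$ have mutual distances greater than one. If $x$ and $y$ are two of them, then convexity gives $\|\tau x-y\|>1$ for $\tau\geq1$. Hence, $\|jx-ky\|>1$ for all $j,k\geq1$. Any two points of the frame that do not lie on the three rays from a common corner are within distance one of opposite sides, so they are far apart for large $K$. The contacts are therefore exactly the consecutive points on a side and the four pairs $c_i$, $c_i+n_i$, and all other distances exceed one.

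We next choose the masses and coefficients. Since $b_1b_2<1<a_1a_2$, there are positive numbers $\lambda_i,\gamma_i,\gamma_i'$, of period two in $i$, with
\begin{align}\label{e:gears}
 b_i\,\lambda_i<\lambda_{i+1}\, ,\qquad\frac{\gamma_i}{a_i}<\gamma_i'<\gamma_{i+1}\, .
\end{align}
Define a functional $\chi_i$ by $\chi_i(p_{i-1})=\gamma_i$ and $\chi_i(p_i)=\gamma_i'$, so $\chi_i(n_i)<0$. Write $\chi_i=\sigma_i'\,p_i^*-\sigma_i\,p_{i-1}^*$. Give $c_i$ a small mass $\epsilon$. Give its contacts in the directions $-p_{i-1}$, $p_i$ and $n_i$ the coefficients
\[
 \lambda_i+\epsilon\,\sigma_i\, ,\qquad b_i\,\lambda_i+\epsilon\,\sigma_i'\, ,\qquad\ell_i\, ,
\]
where $\ell_i>0$ is defined by $\ell_i\,n_i^*=\lambda_i\,(p_{i-1}^*-b_i\,p_i^*)$. With these choices, the functional $\zeta$ at $c_i$ is $\chi_i$.

The coefficients are positive for small $\epsilon$, provided that $\sigma_i'>0$ when $b_i=0$. In that case, $n_i^*=p_{i-1}^*$, so $p_{i-1}^*$ vanishes on $z=p_{i-1}-n_i$. It follows that $z$ is a positive multiple of $p_i-p_{i-1}^*(p_i)\,p_{i-1}$, and so $p_i^*(z)>0$. Since $\sigma_i'\,p_i^*(z)=\chi_i(z)>0$, we do have $\sigma_i'>0$.

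For small $\epsilon$, \eqr{e:gears} shows that the first coefficient on the side from $c_i$ to $c_{i+1}$ is less than the last. Choose the others so that they increase strictly along the side. At each interior point of the side, $\zeta$ is then a positive multiple of $p_i^*$, and we can prescribe the multiple by choosing the mass. Do this so that $\zeta(p_i)$ increases strictly from its value $\gamma_i'$ at $c_i$ to its value $\gamma_{i+1}$ at $c_{i+1}$. This gives \eqr{e:frame} along the sides. If the anchor at $c_i$ has mass $m$, then \eqr{e:frame} for its contact reads $-\ell_i/m-\chi_i(n_i)>0$. This holds for large $m$.
\end{proof}

\begin{Lem}\label{l:euclid}
If $X$ has no expanding frame, then $X$ is Euclidean.
\end{Lem}

\begin{proof}
Choose a smooth unit vector $p$. If the unit circle is a parallelogram, then choose $p$ so that it is not the midpoint of a side. By continuity, some unit vector $q$ has $\|p+q\|=\|p-q\|$, and this common value is in $[1,2]$. If it were $2$, then smoothness would give $p^*(q)=p^*(-q)=1$. If it were $1$, then the unit circle would be the parallelogram with vertices $\pm p\pm q$, and $p$ would be the midpoint of a side. Hence, $1<\|p\pm q\|<2$.

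Take coordinates with $p=(1,0)$ and $p^*=(1,0)$. Set $h(x)=\|(x,1)\|$ and $q_x=(x,1)/h(x)$. There is an open interval $I$ so that $1<\|p\pm q_y\|<2$ for $y\in I$. The convex function $h$ is differentiable on a set $D$ with countable complement, and $h'$ is continuous on $D$. For $x\in D$, the vector $q_x$ is smooth and
\[
 q_x^*=(h'(x),k(x))\, ,\qquad k(x)=h(x)-x\,h'(x)\leq h(0)\, .
\]
Any two smooth unit vectors satisfy
\[
 \det(v,w)\,\det(v^*,w^*)=1-v^*(w)\,w^*(v)\geq0\, .
\]
Applied to $p$ and $q_x$, this shows that $k\geq0$, with $k>0$ on $I\cap D$. Applied to $q_x$ and $q_{x'}$ with $x>x'$, it gives $h'(x)\,k(x')\geq h'(x')\,k(x)$. As $h'$ is nondecreasing and does not vanish where $k$ does, $f=h'/k$ is a continuous nondecreasing function from $D$ to $[-\infty,\infty]$. It is finite on $I\cap D$.

We claim that $f$ is affine. Fix $y\in I\cap D$ and points $x_-<y<x_+$ of $D$. Set $\Delta_\pm=|x_\pm-y|$ and $\Delta_\pm^*=|f(x_\pm)-f(y)|$. Up to positive factors, $q_{x_\pm}$ and $q_{x_\pm}^*$ are
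\[
 q_y\pm\frac{\Delta_\pm}{h(y)}\,p\qquad\text{and}\qquad q_y^*\pm k(y)\,\Delta_\pm^*\,p^*\, ,
\]
where the second is read as $\pm p^*$ if $\Delta_\pm^*=\infty$. Suppose that $\Delta_+>\Delta_-$ and $\Delta_+^*<\Delta_-^*$. Then Lemma \ref{l:parallelogram} applies with $p_1=-p$, $p_2=-q_y$, $n_1=q_{x_+}$, $n_2=q_{x_-}$ and
\[
 a_1=\frac{\Delta_+}{h(y)}\, ,\quad a_2=\frac{h(y)}{\Delta_-}\, ,\quad b_1=k(y)\,\Delta_+^*\, ,\quad b_2=\frac{1}{k(y)\,\Delta_-^*}\, .
\]
This is a contradiction. Replacing $p$ by $-p$ rules out the same inequalities with $+$ and $-$ interchanged. By the continuity of $f$, it follows that $\Delta_+=\Delta_-$ implies $\Delta_+^*=\Delta_-^*$. In other words, $f(2y-x)=2f(y)-f(x)$ for all but countably many $x$. Composing the reflections in two points $y<y'$ of $I\cap D$ gives
\begin{align}\label{e:translate}
 f(x+2(y'-y))=f(x)+2\,(f(y')-f(y))
\end{align}
for all but countably many $x$. Iterating this and using monotonicity, we see that $f$ is finite on $D$ and that $f(x)/x$ tends to $(f(y')-f(y))/(y'-y)$ as $x\to\infty$. This quotient is therefore independent of $y$ and $y'$, so $f(x)=\beta x+\beta_0$ on $I\cap D$. By \eqr{e:translate} with $y'-y$ small, the same formula holds on $D$.

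Set $P(x)=1+\beta_0x+\beta x^2$. On $D$, we have $P=1+xf=h/k\geq h/h(0)$. Hence, $P$ is positive everywhere and $\beta>0$. Since $h'/h=f/P$ almost everywhere,
\[
 \left(\log\frac{h^2}{P}\right)'=\frac{\beta_0}{P}\, .
\]
As $x\to\pm\infty$, we have $h(x)/|x|\to\|p\|=1$, so $h^2/P$ has the same limit $1/\beta$ at both ends. Thus, $\beta_0=0$ and $h^2=x^2+1/\beta$, so the norm is Euclidean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dichotomy}]
Only the second claim remains. A plane in $\cB$ that is not Euclidean has an expanding frame by Lemma \ref{l:euclid}. The frame does not depend on $\rho$, and Lemma \ref{l:slow} gives the solution.
\end{proof}

\section{The time spent away from clustered maps}

We end with an estimate that does not depend on the solution. The target is again a Hilbert space of any dimension, and $\rho$ need not be continuous.

\begin{Thm}\label{t:time}
There is an absolute constant $C$ so that if $R=1$, $0<\epsilon\leq\frac12$, and $u$ is a solution with values in $\cH$, then the number of times $t$ at which some edge has length in $[\epsilon,1-\epsilon]$ is at most
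\begin{align}\label{e:time}
 \frac{C\,d^6}{\rho(1/2)^2}\,\int_{\epsilon/2}^{1-\epsilon/2}\frac{ds}{s\,\rho(s)}\, .
\end{align}
\end{Thm}

For a fixed $\rho$ with $\rho(s)\geq c\,(1-s)$, this is $O(d^6\log\frac1\epsilon)$. By \eqr{e:pair}, an isolated pair can take $\frac{d-2}{2}\int_\epsilon^{1-\epsilon}\frac{ds}{s\rho(s)}$ rounds, so an integral of this form is needed. We do not claim that the power of $d$ is optimal.

\begin{Lem}\label{l:tension}
If $\tau(u)=\max_e\rho_e\,s_e$, then one step decreases $\sum_e\Phi(s_e)$ by at least $\tau(u)^2/(2dN)$.
\end{Lem}

\begin{proof}
Suppose that $\tau(u)>0$ is attained on $e=v_0w_0$. Let $\xi$ be a functional of norm one with $\xi(u(w_0)-u(v_0))=s_e$, and set $\Gamma_0=\{v\,|\,\xi(u(v))\leq\xi(u(v_0))\}$. Then
\[
 \tau(u)\leq\sum_{v\in\Gamma_0,\,w\notin\Gamma_0}\rho_{vw}\,\xi(u(w)-u(v))=d\sum_{v\in\Gamma_0}\xi(L(u)(v))\leq d\sqrt N\,\|L(u)\|_2\, .
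\]
The claim follows from Lemma \ref{l:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:time}]
Set $b=\rho(1/2)$ and $M=|\cE|$, and note that $\tau\leq1$. For $f\in\{1,\frac12,\frac14,\dots\}$, let $g(f)$ be the measure of $\{s\in[\frac12,1]\,|\,\rho(s)\leq2f\}$. Consider a time with $f/2<\tau\leq f$. An edge with $s_e\leq\frac12$ has $\Phi(s_e)\leq f^2/b^2$. An edge with $s_e>\frac12$ has $\rho_e\leq2f$, so $0\leq\Phi(1)-\Phi(s_e)\leq4f\,g(f)$. Thus, the nonincreasing quantity $\sum_e\Phi(s_e)$ is within
\[
 M\left(\frac{f^2}{b^2}+4f\,g(f)\right)
\]
of one of the $M+1$ numbers $0,\Phi(1),\dots,M\,\Phi(1)$. By Lemma \ref{l:tension}, it then drops by at least $f^2/(8dN)$. The number of such times is therefore at most
\begin{align}\label{e:dyadic}
 C\,d^6\left(\frac{1}{b^2}+\frac{g(f)}{f}\right)\, .
\end{align}

If some edge has length in $[\epsilon,1-\epsilon]$, then $\tau\geq\delta\equiv\min\{b\,\epsilon,\rho(1-\epsilon)/2\}$. It remains to sum \eqr{e:dyadic} over $f\geq\delta$. Let $\Theta$ be the integral in \eqr{e:time}. We have $\Theta\geq\max\{1,\log\frac1\epsilon\}$ and $\Theta\geq\epsilon/(2\rho(1-\epsilon))$, so $\epsilon/\delta\leq b^{-1}+4\Theta$. Since $\log_2x\leq x$, the number of terms is at most
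\[
 1+\log_2\frac1\epsilon+\log_2\frac\epsilon\delta\leq C\,\Theta+\log_2\frac1b\, .
\]
For the terms with $f>b$, we can do better than \eqr{e:dyadic}. Indeed, using $\Phi(s_e)\leq1$ in place of $\Phi(s_e)\leq f^2/b^2$ replaces $b^{-2}$ by $f^{-2}$ there, and $\sum_{f>b}f^{-2}\leq2\,b^{-2}$. This leaves at most $C\,\Theta$ terms with $f\leq b$. Finally,
\[
 \sum_{f\geq\delta}\frac{g(f)}{f}\leq\int_{1/2}^1\frac{2\,ds}{\max\{\delta,\rho(s)/2\}}\leq4\,\Theta+\frac{2\epsilon}{\delta}\leq\frac{C\,\Theta}{b}\, .
\]
The total is at most $C\,d^6\,b^{-2}\,\Theta$.
\end{proof}

\end{document}
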